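# Lagrange multipliers and transport densities by a two-point maximum principle

Claude

*Autonomous unpublished manuscript*

**Keywords:** Lagrange multipliers, variable gradient constraints, transport densities, doubling of variables

## Abstract

We give a short proof of the theorem of Azevedo and Santos on Lagrange multipliers for the constraint $|\nabla u|\le g$ with zero boundary values. The open set $\Omega$ is bounded and of class $\mathscr C^2$, the source is bounded, and $g\in\mathscr C^2(\overline\Omega)$ is positive. One maximum principle argument replaces both the boundary barrier and the integral estimates of the original proof. It gives a multiplier in $L^\infty(\Omega)$ and does not need the hypothesis $\Delta g^2\le0$. The bound is uniform as the coercivity constant tends to zero, so it also yields a bounded transport density.

## Résumé

Nous donnons une preuve courte du théorème d'Azevedo et Santos sur les multiplicateurs de Lagrange pour la contrainte $|\nabla u|\le g$, avec donnée nulle au bord. Pour un ouvert borné de classe $\mathscr C^2$, une source bornée et $g\in\mathscr C^2(\overline\Omega)$ strictement positive, un principe du maximum à deux points fournit un multiplicateur borné et une densité de transport bornée, sans condition de signe sur $\Delta g^2$.

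## 1 Introduction

Consider a bounded open set $\Omega\subset\mathbb R^d$, a source $f\in L^\infty(\Omega)$, a positive function $g$ and a number $\delta\ge0$. The minimization of $\int_\Omega\big(\frac\delta2|\nabla v|^2-fv\big)$ over the functions $v\in H^1_0(\Omega)$ with $|\nabla v|\le g$ leads to the following system for a potential $u$ and a multiplier $\lambda$:

$$-\nabla\cdot(\lambda\nabla u)=f\quad\text{in }\Omega,\tag{1a}$$
$$u=0\quad\text{on }\partial\Omega,\tag{1b}$$
$$|\nabla u|\le g,\qquad\lambda\ge\delta\quad\text{a.e. in }\Omega,\tag{1c}$$
$$(\lambda-\delta)(|\nabla u|-g)=0\quad\text{a.e. in }\Omega.\tag{1d}$$

For $g\equiv1$, this system describes elastic-plastic torsion when $\delta=1$ and Monge–Kantorovich mass transfer when $\delta=0$. In the second case $\lambda$ is the transport density.

We look for $\lambda$ in $L^\infty(\Omega)$ and for $u$ in $W^{1,\infty}_0(\Omega)$, the space of Lipschitz functions on $\overline\Omega$ that vanish on $\partial\Omega$. Equation (1a) means that

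$$\int_\Omega\lambda\nabla u\cdot\nabla v=\int_\Omega fv\qquad\forall v\in W^{1,1}_0(\Omega).$$

For torsion with a constant source, bounded multipliers go back to Brezis [7] and Gerhardt [12]. Alvarez and Flores [1] obtained them by a power penalty on convex domains, for $g\equiv1$ and sources with no explicit dependence on $x$. Giuffrè [14] studied variable constraints by duality.

For $\delta=0$ and $g\equiv1$, De Pascale, Evans and Pratelli [9] proved $L^q$ estimates on convex domains. Dweik and Santambrogio [10] reached $q=\infty$ under a uniform exterior ball condition, for $f\ge0$. For $f\equiv1$, Bozorgnia, Bayrami-Aminlouee and Mamayusupov [6] recently bounded the flux of the $p$-Laplace approximation on $\mathscr C^2$ domains, uniformly in $p$.

The closest work is that of Azevedo and Santos [4, Theorems 1.1 and 1.2]. They assume that $\partial\Omega$ is of class $\mathscr C^2$, that $f\in L^\infty(\Omega)$, and that $g\in\mathscr C^2(\overline\Omega)$ is positive with $\Delta g^2\le0$. For $\delta>0$ they solve (1) with $\lambda\in L^q(\Omega)$ for every finite $q$, and they then let $\delta\to0$. Both results are contained in the next two theorems.

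**Theorem 1.1.** *Let $\Omega$ be a bounded open set with $\mathscr C^2$ boundary and let $g\in\mathscr C^2(\overline\Omega)$ be positive on $\overline\Omega$. There is a constant $C_*=C_*(\Omega,g)$ such that, for every $f\in L^\infty(\Omega)$ and $\delta\ge0$, problem (1) has a solution $(\lambda^\delta,u^\delta)\in L^\infty(\Omega)\times W^{1,\infty}_0(\Omega)$ with*

$$\delta\le\lambda^\delta\le\delta+C_*\big(\delta+\|f\|_{L^\infty(\Omega)}\big).\tag{2}$$

**Theorem 1.2.** *Fix $\Omega$, $g$ and $f$ as in Theorem 1.1, and let $(\lambda^\delta,u^\delta)$, $\delta>0$, be solutions satisfying (2). Every sequence $\delta\to0$ has a subsequence along which $\lambda^\delta$ and $\nabla u^\delta$ converge weakly-$*$ in $L^\infty(\Omega)$ and $u^\delta$ converges uniformly. The limit pair solves (1) with $\delta=0$.*

Paper [4] also has a separate result for rougher data, with multipliers in $L^\infty(\Omega)'$. We do not treat it here.

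The proof in [4] builds a barrier for a penalized equation and estimates a curvature term on $\partial\Omega$. It then bounds the penalty in $L^q$ by integrations by parts involving third derivatives, and it passes to the limit by two separate arguments.

Here there is one a priori estimate, obtained by maximizing $u(x)-u(y)-\omega(D(x,y))$, where $D$ is the distance with weight $g$ and $\omega$ is a concave quadratic. At a positive maximum the equation forces a large Laplacian, and translating the two points rules this out. The equation is never differentiated, and no derivative of $u$ on $\partial\Omega$ is used. A single identity then handles both limits. The only result borrowed from elliptic theory is the classical solvability of a smooth nondegenerate equation, which [4] needs as well.

The tools have well-known sources. The power penalty comes from [5, 11, 1]. Doubling of variables with a concave modulus goes back to Kruzhkov and was developed by Ishii and Lions [15] and by Andrews and Clutterbuck [2]; see [3] for elliptic equations and Riemannian distances. Semiconcavity of weighted distances is classical [16, 8] and also underlies the barrier in [4]; we prove the form we need. Lemma 3.1 condenses the energy arguments of [4, Sections 3 and 4].

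Section 2 contains the a priori estimate. Theorem 1.1 is proved in Section 3 and Theorem 1.2 in Section 4. From now on $\Omega$ and $g$ are as in Theorem 1.1.

## 2 The penalized problem

For an even integer $p\ge2$, a number $\delta>0$ and $f\in\mathscr C^1(\overline\Omega)$, consider

$$-\nabla\cdot\big((\delta+s^p)\nabla u\big)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad\text{where }s=\frac{|\nabla u|}{g}.\tag{3}$$

We use the following case of the classical existence theorem for quasilinear equations [13, Theorem 15.19]. Let $\boldsymbol a\in\mathscr C^2(\overline\Omega\times\mathbb R^d;\mathbb R^d)$ satisfy $\boldsymbol a(x,0)=0$ and, for some $c,C>0$,

$$c(1+|\xi|)^pI\le\partial_\xi\boldsymbol a\le C(1+|\xi|)^pI,\qquad|\partial_x\boldsymbol a|\le C(1+|\xi|)^{p+1},$$

with $\partial_\xi\boldsymbol a$ symmetric. Then $-\nabla\cdot\boldsymbol a(x,\nabla u)=f$ has a solution $u\in\mathscr C^2(\Omega)\cap\mathscr C(\overline\Omega)$ that vanishes on $\partial\Omega$.

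This applies to (3). Indeed, for $\boldsymbol a=(\delta+|\xi|^p/g^p)\xi$ the eigenvalues of $\partial_\xi\boldsymbol a$ lie between $\delta+|\xi|^p/g^p$ and $\delta+(p+1)|\xi|^p/g^p$, and the bound on $\partial_x\boldsymbol a$ is clear. We take only existence, for fixed $p$ and $\delta$, from this theorem.

Since $\partial\Omega$ is of class $\mathscr C^2$, we can extend $g$ to a positive $\mathscr C^2$ function on $\mathbb R^d$ that is constant outside a ball. There is also $r>0$ such that each point of $\partial\Omega$ lies on a closed ball of radius $r$ disjoint from $\Omega$. Set $m=\min_{\mathbb R^d}g$ and $L=\max_{\mathbb R^d}|\nabla g|$.

The *cost* of a Lipschitz curve in $\mathbb R^d$ is the integral of $g$ along it with respect to arc length. For a curve of length $t$ starting at $w$,

$$g(w)t-Lt^2\le\text{cost}\le g(w)t+Lt^2.\tag{4}$$

Let $D(x,y)$ be the infimum of the costs of curves in $\mathbb R^d$ from $x$ to $y$. This is a distance equivalent to the Euclidean one. Put $\psi(x)=\min_{y\notin\Omega}D(x,y)$. For $x\in\Omega$ this minimum is attained on $\partial\Omega$, because every curve leaving $\Omega$ meets $\partial\Omega$.

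**Lemma 2.1.** *There is $K=K(\Omega,g)>0$ such that, for $x\in\Omega$, $y\in\overline\Omega$ and all sufficiently small $h\in\mathbb R^d$,*

$$D(x+h,y+h)+D(x-h,y-h)-2D(x,y)\le K|h|^2,\tag{5}$$
$$\psi(x+h)+\psi(x-h)-2\psi(x)\le K|h|^2.\tag{6}$$

*Proof.* As $g\ge m$ and $g$ has bounded second derivatives, $g(\cdot+h)+g(\cdot-h)\le(2+C|h|^2)g$ for some constant $C$. Integrate this along a curve from $x$ to $y$. The left side gives the costs of the two translates of the curve by $\pm h$. Taking the infimum over curves proves (5), since $D$ is bounded on $\overline\Omega\times\overline\Omega$.

For (6), choose $y\in\partial\Omega$ with $D(x,y)=\psi(x)$, and let $\overline B(z,r)$ be an exterior ball at $y$. Put $b(w)=|w-z|-r$ and $\rho=gb+Lb^2$. We claim that

$$\psi(x')\le D(x',w)+\rho(w)\qquad\forall x'\in\Omega,\ w\in\mathbb R^d.\tag{7}$$

If $b(w)\ge0$, the shortest segment from $w$ to the ball costs at most $\rho(w)$ by (4), which gives (7). If $b(w)<0$, take any curve from $w$ to $x'$. Its initial arc of length $|b(w)|$ costs at least $-\rho(w)$ by (4). This arc ends in $\overline B(z,r)$, hence outside $\Omega$, so the rest of the curve costs at least $\psi(x')$. This proves the claim.

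Now $\rho(y)=0$, and the second derivatives of $\rho$ in $B(y,r/2)$ are bounded in terms of $g$ and $r$. Hence $\rho(y+h)+\rho(y-h)\le C|h|^2$, with $C$ independent of $y$. Add the two instances $(x',w)=(x\pm h,y\pm h)$ of (7) and apply (5). This gives (6), after enlarging $K$. □

Define
$$A=\frac{4dK+2}{m^2},\qquad R=1+\max_{\overline\Omega\times\overline\Omega}D.$$
These constants depend only on $\Omega$ and $g$.

**Proposition 2.2.** *Suppose that $0<\delta\le1$, $|f|\le1$ and $p\ge AR$. Then every solution $u\in\mathscr C^2(\Omega)\cap\mathscr C(\overline\Omega)$ of (3) belongs to $W^{1,\infty}_0(\Omega)$ and satisfies*

$$|\nabla u|\le\Big(1+\frac{AR}p\Big)g,\qquad\text{and hence}\qquad s^p\le e^{AR}.$$

*Proof.* Let $\omega(t)=t+\frac Ap\big(Rt-\frac{t^2}2\big)$. On $[0,R]$ we have $1\le\omega'\le1+\frac{AR}p\le2$ and $\omega''=-\frac Ap$. It suffices to show that

$$\Phi(x,y):=u(x)-u(y)-\omega(D(x,y))\le0\qquad\text{on }\overline\Omega\times\overline\Omega.$$

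Indeed, this gives $|u(x)-u(y)|\le(1+\frac{AR}p)D(x,y)$, and the gradient bound follows from (4) on letting $y\to x$.

Suppose that $\Phi$ has a positive maximum at $(x,y)$. Then $x\ne y$, and the two points are not both on $\partial\Omega$. The situation is unchanged when $(u,f,x,y)$ is replaced by $(-u,-f,y,x)$, so we may assume that $x\in\Omega$. Put $\ell=D(x,y)$ and $a=\omega'(\ell)\in[1,2]$. By concavity,

$$\omega(t)-\omega(\ell)\le a(t-\ell).\tag{8}$$

*Step 1: the equation forces $\Delta u(x)>2dK$.* By maximality,

$$u(x')-u(x)\le\omega(D(x',y))-\omega(\ell)\qquad\forall x'\in\Omega.\tag{9}$$

For small $t>0$, let $x_t$ minimize $D(\cdot,y)$ on $\overline B(x,t)$. Applying (4) to the initial arc of length $t$ of each curve from $x$ to $y$, we get $D(x_t,y)\le\ell-g(x)t+Lt^2$. By (8) and (9), $u(x)-u(x_t)\ge a(g(x)t-Lt^2)$. Dividing by $t$ and letting $t\to0$ gives $|\nabla u(x)|\ge ag(x)>0$.

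Let $\nu$ be the fixed unit vector $\nabla u(x)/|\nabla u(x)|$. For small $t>0$, (9) and the triangle inequality give

$$\begin{aligned}u(x+t\nu)-u(x)&\le\omega\Big(\ell+\int_0^tg(x+\tau\nu)\,d\tau\Big)-\omega(\ell)\\&=ag\,t+\Big(a\,\partial_\nu g-\frac Apg^2\Big)\frac{t^2}2+o(t^2),\end{aligned}$$

where $g$ and $\partial_\nu g$ in the last line are evaluated at $x$. The first-order terms give $|\nabla u(x)|\le ag(x)$. So equality holds, that is, $s(x)=a$, and we may compare the second-order terms. Since $\partial_\nu|\nabla u|=\partial_\nu^2u$ at $x$, they give

$$g\,\partial_\nu s=\partial_\nu^2u-a\,\partial_\nu g\le-\frac{Am^2}p\qquad\text{at }x.$$

Expanding (3) at $x$, where $\nabla u=ag\nu$, we obtain

$$(\delta+a^p)\Delta u=-f-p\,a^pg\,\partial_\nu s\ge-1+Am^2a^p\ge(4dK+1)a^p.$$

As $\delta+a^p\le2a^p$, it follows that $\Delta u(x)>2dK$.

*Step 2: translation gives a contradiction.* Suppose first that $y\in\Omega$. By the symmetry above, Step 1 also gives $\Delta u(y)<-2dK$. Add the two inequalities $\Phi(x\pm h,y\pm h)\le\Phi(x,y)$ and use (8) and (5). For small $h$ this yields

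$$\big[u(x+h)+u(x-h)-2u(x)\big]-\big[u(y+h)+u(y-h)-2u(y)\big]\le2K|h|^2.$$

Divide by $|h|^2$, let $h\to0$ along each coordinate axis, and sum. We get $\Delta u(x)-\Delta u(y)\le2dK$, a contradiction.

Suppose now that $y\in\partial\Omega$, so that $\psi(x)\le\ell$. For $x'\in\Omega$, choose $y'\in\partial\Omega$ with $D(x',y')=\psi(x')$. Since $u(y)=u(y')=0$, the inequality $\Phi(x',y')\le\Phi(x,y)$ and (8) give

$$u(x')-u(x)\le a\big(\psi(x')-\ell\big)\le a\big(\psi(x')-\psi(x)\big).$$

Taking $x'=x\pm h$, adding, and using (6), we get $\Delta u(x)\le2dK$. This again contradicts Step 1. □

## 3 Existence of a bounded Lagrange multiplier

The next lemma serves for both limits, $p\to\infty$ and $\delta\to0$.

**Lemma 3.1.** *Let $f\in L^\infty(\Omega)$, $f_n\to f$ in $L^1(\Omega)$, $0\le\delta_n\to\delta$ and $0\le\varepsilon_n\to0$. Let $(\lambda_n)$ be bounded in $L^\infty(\Omega)$ and let $u_n\in W^{1,\infty}_0(\Omega)$. Suppose that $-\nabla\cdot(\lambda_n\nabla u_n)=f_n$ weakly, with $f_n\in L^\infty(\Omega)$, and that a.e. in $\Omega$*

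$$\lambda_n\ge\delta_n,\qquad|\nabla u_n|\le(1+\varepsilon_n)g,\qquad(\lambda_n-\delta_n)(g^2-|\nabla u_n|^2)\le\varepsilon_ng^2.$$

*Then, along a subsequence, $u_n\to u$ uniformly and $(\lambda_n,\nabla u_n)\to(\lambda,\nabla u)$ weakly-$*$ in $L^\infty(\Omega)$, where $(\lambda,u)\in L^\infty(\Omega)\times W^{1,\infty}_0(\Omega)$ solves (1).*

*Proof.* The subsequence exists by the Arzelà–Ascoli and Banach–Alaoglu theorems, and its limit satisfies (1b) and (1c). Consider the pointwise identity

$$\begin{aligned}&\lambda_n|\nabla(u_n-u)|^2+(\lambda_n-\delta_n)(g^2-|\nabla u|^2)\\&\quad=2\lambda_n\nabla u_n\cdot\nabla(u_n-u)+(\lambda_n-\delta_n)(g^2-|\nabla u_n|^2)+\delta_n\big(|\nabla u|^2-|\nabla u_n|^2\big).\end{aligned}$$

By the hypotheses, the integral of the right side is at most

$$2\int_\Omega f_n(u_n-u)+\varepsilon_n\int_\Omega g^2+\delta_n\int_\Omega\big(|\nabla u|^2-|\nabla u_n|^2\big).$$

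The first two terms tend to zero. The third has nonpositive upper limit, by weak lower semicontinuity of the $L^2$ norm. Both terms on the left side of the identity are nonnegative, so

$$\int_\Omega\lambda_n|\nabla(u_n-u)|^2\to0\qquad\text{and}\qquad\int_\Omega(\lambda-\delta)(g^2-|\nabla u|^2)=0.$$

The second relation and (1c) give (1d). Since $(\lambda_n)$ is bounded, the first gives $\lambda_n\nabla(u_n-u)\to0$ in $L^2(\Omega)$. Hence $\lambda_n\nabla u_n\rightharpoonup\lambda\nabla u$ in $L^2(\Omega)$. Thus (1a) holds for test functions in $\mathscr C_c^\infty(\Omega)$, and by density for those in $W^{1,1}_0(\Omega)$. □

*Proof of Theorem 1.1.* Let $M=\delta+\|f\|_{L^\infty(\Omega)}$. If $M=0$, take $(\lambda,u)=(0,0)$. Otherwise, dividing $\lambda$, $\delta$ and $f$ by $M$ preserves (1) and (2), so we may assume that $M=1$.

For even $p\ge AR$, put $\delta_p=\max\{\delta,1/p\}$. By mollification, choose smooth functions $f_p$ with $|f_p|\le1$ and $f_p\to f$ in $L^1(\Omega)$. Let $u_p$ solve (3) with data $\delta_p$ and $f_p$, and set

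$$s_p=\frac{|\nabla u_p|}g,\qquad\lambda_p=\delta_p+s_p^p.$$

Proposition 2.2 gives $u_p\in W^{1,\infty}_0(\Omega)$, $s_p\le1+AR/p$ and $\delta_p\le\lambda_p\le\delta_p+e^{AR}$. In particular $\lambda_p\nabla u_p$ is bounded, so the equation also holds weakly.

The function $t^p(1-t^2)$ has its maximum over $t\ge0$ at $t^2=p/(p+2)$. Therefore

$$(\lambda_p-\delta_p)(g^2-|\nabla u_p|^2)=s_p^p(1-s_p^2)\,g^2\le\frac2p\,g^2.$$

Lemma 3.1, with $\varepsilon_p=(AR+2)/p$, now yields a solution of (1) with $\delta\le\lambda\le\delta+e^{AR}$. This is (2), with $C_*=e^{AR}$. □

## 4 Convergence to a transport density

*Proof of Theorem 1.2.* Let $\delta_n\to0$. By (2), the sequence $(\lambda^{\delta_n})$ is bounded in $L^\infty(\Omega)$. Apply Lemma 3.1 to $(\lambda^{\delta_n},u^{\delta_n})$, with $f_n=f$ and $\varepsilon_n=0$. □

## References

[1] Alvarez, F.; Flores, S.; *Existence and approximation for variational problems under uniform constraints on the gradient by power penalty*, SIAM J. Math. Anal. **47** (2015) 3466–3487.

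[2] Andrews, B.; Clutterbuck, J.; *Time-interior gradient estimates for quasilinear parabolic equations*, Indiana Univ. Math. J. **58** (2009) 351–380.

[3] Andrews, B.; Xiong, C.; *Gradient estimates via two-point functions for elliptic equations on manifolds*, Adv. Math. **349** (2019) 1151–1197.

[4] Azevedo, A.; Santos, L.; *Lagrange multipliers and transport densities*, J. Math. Pures Appl. **108** (2017) 592–611.

[5] Bhattacharya, T.; DiBenedetto, E.; Manfredi, J.; *Limits as $p\to\infty$ of $\Delta_pu_p=f$ and related extremal problems*, Rend. Sem. Mat. Univ. Politec. Torino, Special Issue (1989) 15–68.

[6] Bozorgnia, F.; Bayrami-Aminlouee, M.; Mamayusupov, K.; *A quantitative convergence rate for torsional creep to the distance function as $p$ tends to infinity*, arXiv:2609.06534 (2026).

[7] Brezis, H.; *Multiplicateur de Lagrange en torsion élasto-plastique*, Arch. Rational Mech. Anal. **49** (1972) 32–40.

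[8] Cannarsa, P.; Sinestrari, C.; *Semiconcave functions, Hamilton–Jacobi equations, and optimal control*, Birkhäuser, 2004.

[9] De Pascale, L.; Evans, L. C.; Pratelli, A.; *Integral estimates for transport densities*, Bull. London Math. Soc. **36** (2004) 383–395.

[10] Dweik, S.; Santambrogio, F.; *Summability estimates on transport densities with Dirichlet regions on the boundary via symmetrization techniques*, ESAIM Control Optim. Calc. Var. **24** (2018) 1167–1180.

[11] Evans, L. C.; Gangbo, W.; *Differential equations methods for the Monge–Kantorovich mass transfer problem*, Mem. Amer. Math. Soc. **137** (1999), no. 653.

[12] Gerhardt, C.; *On the existence and uniqueness of a warpening function in the elastic-plastic torsion of a cylindrical bar with multiply connected cross-section*, Lecture Notes in Math. **503**, Springer (1976) 328–342.

[13] Gilbarg, D.; Trudinger, N. S.; *Elliptic partial differential equations of second order*, 2nd ed., Springer, 1983.

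[14] Giuffrè, S.; *Lagrange multipliers and non-constant gradient constrained problem*, J. Differential Equations **269** (2020) 542–562.

[15] Ishii, H.; Lions, P.-L.; *Viscosity solutions of fully nonlinear second-order elliptic partial differential equations*, J. Differential Equations **83** (1990) 26–78.

[16] Lions, P.-L.; *Generalized solutions of Hamilton–Jacobi equations*, Pitman, 1982.
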